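\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bbm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}

\title{Short Proofs of the Rate Bounds for\\
Audience-Retention-Rate-Aware Coded Caching\\ with Asynchronous Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Viewers of online videos arrive at different times and often leave early. Yang, Mohammadi Amiri and G\"und\"uz studied coded caching for such viewers in a slotted model with bounded, independent and identically distributed arrivals, in the limit of large video chunks. They derived an achievable average delivery rate for their \textit{partial coded caching} (PCC) scheme, as well as an information-theoretic lower bound. Both results are given short, self-contained proofs in this paper, under the same assumptions. The PCC rate is obtained for every cache content distribution by averaging one identity that holds for each demand vector. One index in the printed formula has to be corrected, in agreement with the original proof. The lower bound is obtained by applying the chain rule for entropy to a random set of users of the given code. This removes the successive reductions to auxiliary caching systems and the grouping of demands used in the original argument, and it yields a bound that is never weaker.
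\end{abstract}

\section{Introduction}\label{intro}
Much of the video traffic in a network is generated by a few popular titles, parts of which can be stored at user devices ahead of time. In \textit{coded caching} \cite{MAN1,MAN2}, the stored parts also act as side information, so that one transmission serves several different requests. The average delivery rate under nonuniform file popularities is studied, among others, in \cite{NM,Ji,Jin}.

Yang, Mohammadi Amiri and G\"und\"uz \cite{YAG} extend this setting to users who arrive asynchronously and abandon their videos according to an \textit{audience retention rate}.\footnote{All theorem numbers, equation numbers and comparisons refer to the arXiv version \cite{YAG}. In the journal version \cite{YAGj}, the scheme is called partial coded delivery.} Their main result \cite[Theorem 3]{YAG} is an achievable average rate for the \textit{partial coded caching} (PCC) scheme. It is expressed through the rate of the Maddah-Ali--Niesen (MAN) delivery scheme \cite[Theorem 2]{YAG}, and it is complemented by a lower bound \cite[Theorem 4]{YAG}.

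The proofs of both bounds follow \cite{Ji}. For achievability, the expectation is expanded over all demand vectors and subsets of users, and the sums are interchanged. Each packet is charged to the users who attain its length, with ties split among them, and these charges are then converted into charges on chunks. The large-chunk limit is taken last. For the converse, the system is compared in turn with a genie-aided system, a system with uniform popularities, and a system with distinct demands, the last step being taken from \cite{NM}. The demand combinations are then partitioned into groups, a cut-set bound is applied to each group, and a concentration inequality for self-bounding functions is invoked.

Here, we shorten both arguments. For achievability, we count the same packets as \cite{YAG}, but take the large-chunk limit first. The length of a packet is then a random variable with values in a fixed list, and the coefficients in the rate formula are its probabilities divided by the multiplicities in that list. No packet has to be charged to a user, and neither the expansion over demand vectors nor the interchange of sums is needed. For the converse, we never leave the original system. We choose a random set of users whose demands are distinct and, given the set, evenly spread over the popular chunks. Their caches can then hold only a small fraction of the requested chunks on average. A Chernoff bound is needed only to recover the exponential factors in \cite[Theorem 4]{YAG}.

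The tools we use are known. Making demands uniform by random thinning is the idea behind the genie in \cite{NM,Ji,YAG}. Averaging the chain rule over the requested files is due, in this context, to Wang, Lim and Gastpar \cite{WLG}; see also Wang, Saeedi Bidokhti and Wigger \cite{WSW}, who use Han's inequality. These two works apply it to a fixed set of users, whereas our set depends on the demands. The distribution of the longest piece in a packet is used for centralized placement in \cite[Lemma 3]{Jin}. Our tail estimate is the Chernoff bound for negatively correlated indicators \cite{PS}. Apart from textbook facts about entropy and probability, everything we need is proved below.

Section \ref{system} recalls the model. Section \ref{pcc} describes the PCC scheme and states its average delivery rate, and Section \ref{lower} states the lower bounds. Conclusions are drawn in Section \ref{conc}, and the proofs are given in the Appendices.

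\textit{Notations:} We write $[j]=\{1,\dots,j\}$, $[0:j]=\{0,\dots,j\}$, $x^+=\max\{x,0\}$ and $0^0=1$. For a vector $k$ of nonnegative integers, $|k|$ is the sum of its entries; vectors are compared entrywise, and $e_j$ is the $j$th unit vector. For a set or a binary string, $|\cdot|$ is its size. The operation $\overline{\oplus}$ pads its arguments with zeros to a common length and adds them modulo 2.

\section{System Model}\label{system}
The model is that of \cite{YAG}. A server stores $N$ files of $F$ bits, each divided into $B$ chunks of $L=F/B$ bits. The $j$th chunk of file $i$ is $W_{ij}$, and we often write $c$ for the index $ij$. The chunks are independent and uniformly distributed. Before any request is made, each user $u$ stores a function $Z_u$ of the library, of at most $MF=MBL$ bits.

The numbers of users arriving in the different time slots are independent, with a common distribution $P_A$ on $\mathcal{A}=[0:A_{\max}]$. Independently of the others, a user chooses file $i$ with probability $p_i$, and then watches at least $j$ of its chunks with probability $p_{ij}$, where $1=p_{i1}\ge\dots\ge p_{iB}\geq 0$. A user who arrived in slot $t-j$ and watches at least $j$ chunks is \textit{active} in slot $t$ and demands her $j$th chunk; we say that she is in \textit{class} $j$. Let $K_j$ be the size of class $j$, and put
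\begin{equation}
p^j\triangleq\sum\nolimits_{i=1}^N p_ip_{ij},\qquad \tilde p_{ij}\triangleq p_ip_{ij}/p^j .
\end{equation}
If $p^j=0$, then class $j$ is empty and $(\tilde p_{ij})_{i\in[N]}$ may be any distribution. Different classes come from different arrival slots. Hence, in every slot $t>B$, the vector $(K_1,\dots,K_B)$ equals $k\in\mathcal{A}^B$ with probability
\begin{equation}\label{pi}
\pi(k)\triangleq\prod_{j=1}^B\ \sum_{a=k_j}^{A_{\max}}P_A(a)\binom{a}{k_j}(p^j)^{k_j}(1-p^j)^{a-k_j}.
\end{equation}
Given the set of active users, their demands $d_u$ are independent, and a user in class $j$ demands $ij$ with probability $\tilde p_{ij}$.

In each slot, the server broadcasts a function $X_{\mathbf d}$ of the library over an error-free link, where $\mathbf d$ lists the active users and their demands. Each active user decodes from $X_{\mathbf d}$ and her cache. A scheme may use randomness $\omega$, independent of the library and of the users' behaviour. Both $\mathbf d$ and $\omega$ are known to all parties, and they determine the length of $X_{\mathbf d}$.

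\begin{Definition}
The rate of a scheme in slot $t$ is $R_t\triangleq\limsup_{L\to\infty}\E|X_{\mathbf d}|/L$, and its \textit{average delivery rate} is $\limsup_{T\to\infty}\frac1T\sum_{t=1}^TR_t$. The scheme \textit{achieves} $R$ if its average delivery rate is at most $R$ and, for every slot and every $\mathbf d$, the probability that some user decodes incorrectly vanishes as $L\to\infty$. The infimum of the rates achievable with cache capacity $M$ is $R^*(M)$.
\end{Definition}

The first $B$ slots do not affect the bounds below, so we always work in one slot $t>B$.

\section{Partial Coded Caching (PCC)}\label{pcc}
We recall the scheme of \cite{YAG}, illustrate it on a small example, and then state its rate.

\subsection{Placement Phase}\label{placement}
Fix a \textit{cache content distribution} $\mathbf Q=(q_c)$, with $0\le q_c\le1$ and $\sum_cq_c=MB$. For each $c$, each user stores a uniformly random set of $\lfloor q_cL\rfloor$ bits of $W_c$, all these choices being independent.

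\subsection{Delivery Phase}
Number the active users $1,\dots,K$, and let $\cD$ be the set of demanded chunks. For $\cS\subseteq[K]$, the \textit{piece} $W_{c,\cS}$ consists of the bits of $W_c$ stored by all users in $\cS$ and by no other active user. For nonempty $\cP\subseteq[K]$, define the \textit{packet}
\begin{equation}
C_\cP\triangleq\overline{\bigoplus}_{u\in\cP}W_{d_u,\cP\setminus\{u\}} .
\end{equation}
MAN delivery \cite{MAN2} sends all the packets. PCC delivery \cite[Algorithm 3]{YAG} has three parts.
\begin{itemize}
\item Part 1: Send $W_{c,\emptyset}$ for each $c\in\cD$.
\item Part 2: Send the shorter of two lists: the packets $C_\cP$ with $|\cP|=2$, or the strings $W_{c,\{u\}}\,\overline\oplus\,W_{c,\{u+1\}}$ with $c\in\cD$ and $1\le u<K$.
\item Part 3: Send the packets $C_\cP$ with $|\cP|\ge3$.
\end{itemize}

\subsection{Example}\label{example}
Let $B=1$, $N=2$ and $M=1$, with two equally popular files, $q_{11}=q_{21}=1/2$, and three arrivals per slot. Every piece has about $L/8$ bits, and MAN delivery sends seven packets, at rate $7/8$. With probability $1/4$ all demands coincide, and the three parts of PCC send $1$, $2$ and $1$ strings. Otherwise they send $2$, $3$ and $1$ strings. The average rate of PCC is therefore $\frac14\cdot\frac48+\frac34\cdot\frac68=\frac{22}{32}$.

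\subsection{Average Delivery Rate}
The rate formula involves the following quantities.
\begin{itemize}
\item $g_{c,(K,s)}\triangleq q_c^s(1-q_c)^{K-s}$ for $0\le s\le K$, and $g_{c,(K,s)}\triangleq0$ otherwise.
\item $h_{ij}(k)\triangleq1-(1-\tilde p_{ij})^{k_j}$ is the probability that $ij\in\cD$ when the class sizes are $k$.
\item Given the class sizes $k$, a nonempty set $\cP$ of active users has \textit{profile} $l$ if it contains $l_j$ users of class $j$ for each $j$. For such a set, let
\begin{equation}\label{gamma}
\gamma_\cP\triangleq\max_{u\in\cP}g_{d_u,(|k|,|l|-1)},\qquad
\rho_{c,(k,l)}\triangleq\Pr\{\gamma_\cP=g_{c,(|k|,|l|-1)}\}.
\end{equation}
This probability depends on $\cP$ only through $l$.
\item For $0\ne l\le k$, let
\begin{equation}\label{rhoprime}
\rho'_{c,(k,l)}\triangleq\frac{\rho_{c,(k,l)}}{\big|\{c':g_{c',(|k|,|l|-1)}=g_{c,(|k|,|l|-1)}\}\big|},\qquad
\bar g(k,l)\triangleq\sum_c\rho'_{c,(k,l)}\,g_{c,(|k|,|l|-1)}.
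\end{equation}
Terms with $l\not\le k$ occur below only with coefficient zero, and are omitted.
\end{itemize}

\begin{Theorem}[{\cite[Theorems 2 and 3]{YAG}}]\label{main}
Consider the system of Section \ref{system}, with the placement of Section \ref{placement} for any cache content distribution $\mathbf Q$. MAN delivery achieves
\begin{equation}\label{Rman}
R_{\rm MAN}\triangleq\sum_{k\in\mathcal{A}^B}\pi(k)\sum_{0\ne l\le k}\ \prod_{j=1}^B\binom{k_j}{l_j}\,\bar g(k,l),
\end{equation}
and PCC delivery achieves $R_{\rm PCC}\triangleq R_{\rm MAN}-\Delta\varphi_1-\Delta\varphi_2$, where
\begin{align}
\Delta\varphi_1&\triangleq\sum_{k\in\mathcal{A}^B}\pi(k)\sum_{i,j}\big(k_j\tilde p_{ij}-h_{ij}(k)\big)g_{ij,(|k|,0)},\label{d1}\\
\Delta\varphi_2&\triangleq\sum_{k\in\mathcal{A}^B}\pi(k)\bigg(\sum_j\binom{k_j}{2}\sum_i\rho'_{ij,(k,2e_j)}\,g_{ij,(|k|,1)}
+\sum_{j<j'}k_jk_{j'}\,\bar g(k,e_j+e_{j'})\nonumber\\
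&\hspace{7em}-(|k|-1)\sum_{i,j}h_{ij}(k)\,g_{ij,(|k|,1)}\bigg)^{\!+}.\label{d2}
\end{align}
\end{Theorem}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

\begin{Remark}
The denominator in \eqref{rhoprime} is the one derived in \cite[Appendix B]{YAG}. In \cite[Eq.~(17)]{YAG} it is printed with $|l|$ in place of $|l|-1$. This is a misprint, and it has to be corrected. Take $B=1$, two equally popular files, $q_{11}=1$, $q_{21}=0$, and two arrivals per slot. The printed index gives $R_{\rm PCC}=1/4$, although the uncached file is sent with probability $3/4$. With \eqref{rhoprime} we get $R_{\rm PCC}=3/4$. The formulas are otherwise those of \cite{YAG}.
\end{Remark}

\begin{Remark}
The proof shows that $R_{\rm MAN}$ is the exact rate of MAN delivery, while $R_{\rm PCC}$ is an upper bound on the rate of PCC. It can be strict, since the choice in Part 2 is made after the demands are known. In Section \ref{example}, $R_{\rm PCC}=\frac78-\frac5{32}-0=\frac{23}{32}$.
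\end{Remark}

\begin{Remark}
To evaluate $\rho_{c,(k,l)}$, let $G_j(x)\triangleq\sum_i\tilde p_{ij}\mathbbm{1}\{g_{ij,(|k|,|l|-1)}\le x\}$. By independence, $\gamma_\cP$ has distribution function $\prod_jG_j(x)^{l_j}$, and $\rho_{c,(k,l)}$ is its jump at $g_{c,(|k|,|l|-1)}$. This is the rule given after \cite[Theorem 3]{YAG}.
\end{Remark}

\section{Lower Bound}\label{lower}
The bounds in this section apply to every scheme allowed in Section \ref{system}, including those with coded cache contents. Given $n_j\in[N]$, let $r_j$ be the $n_j$th largest of $\tilde p_{1j},\dots,\tilde p_{Nj}$, so that $n_jr_j\le1$. Throw $k_j$ balls independently, each landing in any given one of $n_j$ bins with probability $r_j$, and being lost with probability $1-n_jr_j$. Let $Y_j$ be the number of occupied bins.

\begin{Theorem}\label{newlower}
For the system of Section \ref{system},
\begin{equation}\label{newbound}
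R^*(M)\ge\sum_{k\in\mathcal{A}^B}\pi(k)\max_{\substack{n_j\in[N],\ z_j\in[0:n_j]\\ j\in[B]}}
\Big(1-MB\max_j\frac{z_j}{n_j}\Big)\sum_{j=1}^B\E\min\{Y_j,z_j\}.
\end{equation}
\end{Theorem}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

Estimating the expectations in \eqref{newbound} gives the bound of \cite{YAG}. To state it, let
\begin{equation}
f(n,v)\triangleq n\big(1-(1-1/n)^v\big),\qquad
\psi(\mu,x)\triangleq1-\exp\Big(-\frac{(\mu-x)^2}{2\mu}\Big).
\end{equation}

\begin{Theorem}[{\cite[Theorem 4]{YAG}}]\label{oldlower}
For the system of Section \ref{system},
\begin{equation}\label{oldbound}
R^*(M)\ge\sum_{k\in\mathcal{A}^B}\pi(k)\sup\Bigg\{\prod_{j=1}^B\Big[\psi(k_jn_jr_j,v_j)\,\psi\big(f(n_j,v_j),\tilde z_j\big)\Big]
\sum_{j=1}^Bz_j\bigg(1-\frac{MB}{\min_{j'}\lfloor n_{j'}/z_{j'}\rfloor}\bigg)\Bigg\},
\end{equation}
where the supremum is over $n_j\in[N]$, $0<v_j\le k_jn_jr_j$, $0<\tilde z_j\le f(n_j,v_j)$ and $z_j\in[\lceil\min\{\tilde z_j,v_j\}\rceil]$, for $j\in[B]$. A supremum over an empty set is read as zero.
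\end{Theorem}
\begin{proof}
In Appendix \ref{appC}, each summand of \eqref{oldbound} is shown to be at most the corresponding summand of \eqref{newbound}.
\end{proof}

\begin{Remark}
The improvement can be strict. For $B=1$, uniform popularities, one arrival per slot and $M<N$, the bound \eqref{newbound} gives the optimal rate $1-M/N$. The bound \eqref{oldbound} is at most $(1-e^{-1/2})(1-M/N)$ in this case.
\end{Remark}

\section{Conclusions}\label{conc}
We have reproved the PCC achievable rate of \cite{YAG}, with its misprinted index corrected, and the accompanying lower bound. The former is the average of an identity for a single demand vector. The latter follows from one entropy inequality for a randomly chosen set of users, which also gives a sharper bound. We have not addressed the optimization of $\mathbf Q$, or the gap between the upper and lower bounds.

\appendices
\section{Proof of Theorem \ref{main}}\label{appA}
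\textit{Decoding.} User $u$ lacks the pieces $W_{d_u,\cS}$ with $u\notin\cS$. She obtains such a piece from $C_{\cS\cup\{u\}}$, since she stores all its other summands. When PCC omits this packet, there are two cases. If $\cS=\emptyset$, the piece is sent in Part 1. If $|\cS|=1$, she starts from her own piece $W_{d_u,\{u\}}$ and recovers every $W_{d_u,\{u'\}}$ from the consecutive sums in Part 2. Thus no errors occur.

\textit{The rate for fixed demands.} The size of $W_{c,\cS}$ is a sum of $L$ indicators, each with mean $g_{c,(K,|\cS|)}+o(1)$. The users sample independently and without replacement, so these indicators have nonpositive covariances, and the variance of the sum is at most $L$. Hence $|W_{c,\cS}|/L\to g_{c,(K,|\cS|)}$ in mean. The message length is formed from finitely many piece sizes by sums, maxima and minima, so its normalized mean converges to the same expression in these limits. In particular, $C_\cP$ costs $\gamma_\cP$. Put
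\begin{equation}
\alpha_s\triangleq\sum_{|\cP|=s}\gamma_\cP,\qquad
\beta_1\triangleq\sum_{c\in\cD}g_{c,(K,0)},\qquad
\beta_2\triangleq(K-1)\sum_{c\in\cD}g_{c,(K,1)} .
\end{equation}
Then MAN delivery costs $\sum_{s\ge1}\alpha_s$, and PCC costs
\begin{equation}\label{identity}
\beta_1+\min\{\alpha_2,\beta_2\}+\sum_{s\ge3}\alpha_s
=\sum_{s\ge1}\alpha_s-(\alpha_1-\beta_1)-(\alpha_2-\beta_2)^+ .
\end{equation}

\textit{Averaging.} Condition on the class sizes $k$. If $\cP$ has profile $l$, then $\gamma_\cP$ takes its values in the list $(g_{c,(|k|,|l|-1)})_c$. A value $x$ that occurs $m$ times in this list contributes $m$ terms to the sum defining $\bar g(k,l)$, each equal to $x\Pr\{\gamma_\cP=x\}/m$. Therefore
\begin{equation}\label{mean}
\E\gamma_\cP=\bar g(k,l).
\end{equation}
There are $\prod_j\binom{k_j}{l_j}$ sets with profile $l$, which proves \eqref{Rman}.

Chunk $ij$ is demanded by $k_j\tilde p_{ij}$ users on average, and belongs to $\cD$ with probability $h_{ij}(k)$. So $\E(\alpha_1-\beta_1)$ is the inner sum in \eqref{d1}, and $\E\beta_2$ is the subtracted term in \eqref{d2}. By \eqref{mean},
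\begin{equation}
\E\alpha_2=\sum_j\binom{k_j}{2}\bar g(k,2e_j)+\sum_{j<j'}k_jk_{j'}\,\bar g(k,e_j+e_{j'}).
\end{equation}
This is at least the sum of the first two terms in \eqref{d2}, where only some of the nonnegative terms of $\bar g(k,2e_j)$ are kept. Since $\E(\alpha_2-\beta_2)^+\ge(\E\alpha_2-\E\beta_2)^+$, averaging \eqref{identity} over the demands and then over $k$ shows that the rate of PCC is at most $R_{\rm MAN}-\Delta\varphi_1-\Delta\varphi_2$. \hfill$\square$

\section{Proof of Theorem \ref{newlower}}\label{appB}
Fix a scheme with vanishing error probabilities, and condition on the set of active users in a slot $t>B$. Let $k$ be the class sizes, fix $(n_j)$ and $(z_j)$, and put $\theta\triangleq\max_jz_j/n_j$.

\textit{An inequality for each demand vector.} Order the chunks, and let $W_{<c}$ denote those that precede $W_c$. For a set $\cU$ of active users with caches $Z_\cU$, define $I_c(\cU)\triangleq I(W_c;Z_\cU\mid W_{<c},\omega)\geq0$. These numbers do not depend on the demands, and by the chain rule
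\begin{equation}\label{budget}
\sum\nolimits_cI_c(\cU)\le H(Z_\cU\mid\omega)\le|\cU|MBL .
\end{equation}
Suppose that, under $\mathbf d$, the users in $\cU$ have distinct demands, forming the set $\cD_\cU$. They decode these chunks from $(X_{\mathbf d},Z_\cU,\omega)$. Fano's inequality and the chain rule give
\begin{align}
\E_\omega|X_{\mathbf d}|\ge H(X_{\mathbf d}\mid Z_\cU,\omega)
&\ge H(W_{\cD_\cU}\mid Z_\cU,\omega)-o(L)\nonumber\\
&\ge\sum_{c\in\cD_\cU}H(W_c\mid W_{<c},Z_\cU,\omega)-o(L)
=|\cU|L-\sum_{c\in\cD_\cU}I_c(\cU)-o(L).\label{fano}
\end{align}
The term $o(L)$ is uniform over the finitely many pairs $(\mathbf d,\cU)$, so $\cU$ may be chosen at random after seeing $\mathbf d$.

\textit{Choosing the users.} Let $\cT_j$ be a set of $n_j$ most popular $j$th chunks. Independently, give each user of class $j$ who demands some $c\in\cT_j$ the label $c$ with probability $r_j/\tilde p_c$ (with probability zero if $r_j=0$). Otherwise leave her unlabeled. A user of class $j$ then receives each label in $\cT_j$ with probability $r_j$, so the number of distinct labels in the class is distributed as $Y_j$. Scan the class in a fixed order, and put a user in $\cU_j$ if she has a label not seen before, stopping when $z_j$ users have been taken. Let $\cU=\bigcup_j\cU_j$. Its members have distinct demands, and $\E|\cU|=\sum_j\E\min\{Y_j,z_j\}$.

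Permuting $\cT_j$ changes neither the distribution of the labels nor the set $\cU$. Hence $\Pr\{c\in\cD_\cU\mid\cU\}=|\cU_j|/n_j\le\theta$ for $c\in\cT_j$, and this probability is zero for chunks outside $\bigcup_j\cT_j$. By \eqref{budget},
\begin{equation}
\E\bigg[\sum_{c\in\cD_\cU}I_c(\cU)\ \bigg|\ \cU\bigg]\le\theta\sum_cI_c(\cU)\le\theta|\cU|MBL .
\end{equation}
Averaging \eqref{fano} now gives $\E|X_{\mathbf d}|/L\ge(1-\theta MB)\,\E|\cU|-o(1)$. Choose the best parameters for each $k$, average over the set of active users, and let $L\to\infty$. This bounds every $R_t$ with $t>B$ from below by the right side of \eqref{newbound}. \hfill$\square$

\section{Proof of Theorem \ref{oldlower}}\label{appC}
We use the following standard estimate (cf.~\cite{PS}).

\begin{Lemma}\label{tail}
Let $S$ be a finite sum of indicators $J_a$ such that $\Pr\{J_a=0\ \forall a\in A\}\le\prod_{a\in A}\Pr\{J_a=0\}$ for every set $A$ of indices. If $0<x\le\mu\le\E S$, then $\Pr\{S\ge x\}\ge\psi(\mu,x)$.
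\end{Lemma}
\begin{proof}
For $\tau\ge0$, write $e^{-\tau J_a}=e^{-\tau}+(1-e^{-\tau})(1-J_a)$ and expand the product over $a$. The coefficients are nonnegative, so the hypothesis gives
\[
\E e^{-\tau S}\le\prod\nolimits_a\E e^{-\tau J_a}\le e^{-\mu(1-e^{-\tau})}\le e^{-\mu\tau+\mu\tau^2/2}.
\]
Apply Markov's inequality with $\tau=(\mu-x)/\mu$.
\end{proof}

Fix $k$ and parameters admissible in \eqref{oldbound}. The number $V_j$ of balls that are not lost is binomial with mean $k_jn_jr_j$. By Lemma \ref{tail}, $\Pr\{V_j\ge v_j\}\ge\psi(k_jn_jr_j,v_j)$.

Given $V_j=m\ge v_j$, these $m$ balls are independent and uniform over the bins, so $Y_j$ has mean $f(n_j,m)\ge f(n_j,v_j)$. Any $b$ given bins are all empty with probability $(1-b/n_j)^m\le(1-1/n_j)^{bm}$. Lemma \ref{tail} therefore applies again, and $Y_j\ge\tilde z_j$ with conditional probability at least $\psi(f(n_j,v_j),\tilde z_j)$. Since $Y_j$ is an integer and $z_j\le\lceil\tilde z_j\rceil\le n_j$, we obtain
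\begin{equation}\label{last}
\E\min\{Y_j,z_j\}\ge z_j\Pr\{Y_j\ge\tilde z_j\}\ge z_j\,\psi(k_jn_jr_j,v_j)\,\psi\big(f(n_j,v_j),\tilde z_j\big).
\end{equation}
All the factors $\psi$ lie in $[0,1]$, and $\max_jz_j/n_j\le1/\min_j\lfloor n_j/z_j\rfloor$. Thus, if the expression in braces in \eqref{oldbound} is positive, \eqref{last} shows that it is at most the expression maximized in \eqref{newbound}, for the same $(n_j)$ and $(z_j)$. The maximum in \eqref{newbound} is also nonnegative, as all $z_j$ may be zero, and this covers the remaining cases. \hfill$\square$

\end{document}
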